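# Optimal Audits for Algorithmic Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing algorithms can learn to keep prices high without communicating. Hartline, Long and Zhang proposed that regulators respond by checking, from a seller's own log, that the seller has small calibrated (swap) regret. Their test certifies regret $r$ over $k$ prices after $\tilde O(k^2/(\alpha^2r^2))$ rounds, provided that every price has probability at least $\alpha$ in every round. Adding this much exploration to a pricing algorithm leads to $\tilde O(k^4/r^4)$ rounds.

We determine the complexity of this auditing problem up to logarithmic factors. It is $\tilde\Theta(k/(\alpha r^2))$ for sellers with exploration rate $\alpha\le 1/(2k)$, and $\tilde\Theta(\min\{k,1/r\}^2/r^2)$ for the best seller. We also show that no exploration requirement has to be imposed: every algorithm whose worst-case calibrated regret vanishes eventually passes our audit without modification. One polynomial-time audit attains all three guarantees.

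## 1 Introduction

Two shops sell the same kettle, and each lets a program set its price. After some weeks, both prices settle well above cost. This may be what the market supports, or each program may have learned that undercutting gets punished. The second outcome arises in simulations of standard learning algorithms [CCDP20], and it leaves no messages for an investigator to find. A regulator therefore needs a standard of conduct that can be checked from data, and needs to know how much data the check takes.

### 1.1 A standard for competitive pricing: calibrated regret

We use the model of Hartline, Long and Zhang [HLZ24]. There is a set $P\subseteq[0,1]$ of $k\ge2$ prices. In each round $t=1,\dots,T$:

1. The seller chooses a distribution $\pi_t$ on $P$.
2. The market chooses a non-increasing demand curve $x_t:P\to[0,1]$.
3. A price $p_t\sim\pi_t$ is drawn, and the seller observes $y_t=x_t(p_t)$.

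The *log* consists of the triples $(\pi_t,p_t,y_t)$. The market, which includes the competitors, may use the log so far, $\pi_t$, and its own coins. The calibrated regret at unit cost $c$ is

$$R(c):=\max_{\sigma:P\to P}\frac1T\sum_{t=1}^T\sum_{p\in P}\pi_t(p)\Big[(\sigma(p)-c)\,x_t(\sigma(p))-(p-c)\,x_t(p)\Big].$$

If all sellers have small calibrated regret, their play approximates a correlated equilibrium [FV97]. The regulator knows only that the cost lies in a closed interval $C\subseteq[0,\max P]$, and audits the *plausible* regret $R:=\min_{c\in C}R(c)$.

A test reads the log and outputs pass or fail. Fix an error probability $\delta\in(0,1)$. A test is **sound at level $r$** if $\Pr[\text{pass and }R>r]\le\delta$ for every seller and market, even if the two coordinate. As in [HLZ24], we assume that $p_t$ really is drawn from the logged $\pi_t$.

### 1.2 The challenge of auditing from a log

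Regret depends on the demand at prices that were not posted, so some logs cannot be certified.

**Example 1.** A seller with cost $0$ always posts price $1$ and sells $1/4$. If the demand at price $1/2$ is $1/4$, the regret is $0$. If it is $1$, the regret is $1/4$. The log is the same in both cases.

For this reason, [HLZ24] consider **$\alpha$-exploring** sellers, for which $\pi_t(p)\ge\alpha$ for all $t$ and $p$. Many good algorithms do not have this property for any useful $\alpha$, and adding it costs profit.

Call a seller a *learner* if it chooses $\pi_t$ using only the log so far and its own coins. A learner is **$(r,\beta)$-competitive** at cost $c$ if $\Pr[R(c)>r]\le\beta$ in every market.

**Question 1.** Consider tests that are sound at level $r$.

1. How many rounds are needed so that $\Pr[\text{fail and }R\le r/2]\le\delta$ for all $\alpha$-exploring sellers and all markets?
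2. How many rounds are needed so that *some* learner passes with probability $1-\delta$ in every market?
3. Does one test eventually pass *every* learner whose worst-case regret vanishes?

We write $T_{\rm explore}$ and $T_{\rm best}$ for the answers to the first two parts. Each is the least $T_0$ such that the task is possible for all $T\ge T_0$, all sets of $k$ prices, and all cost intervals.

**Prior work on Question 1.** The test of [HLZ24] gives $T_{\rm explore}=\tilde O(k^2/(\alpha^2r^2))$. Uniform exploration can cost regret of order $k\alpha$. Taking $\alpha\approx r/k$ therefore gives $T_{\rm best}=\tilde O(k^4/r^4)$, which is $\tilde O(r^{-8})$ on a grid of spacing $r$.

Hartline, Wang and Zhang [HWZ25] allow prices of probability zero, by imputing the largest demand consistent with monotonicity. Their error bound still grows with the inverse of the smallest nonzero probability. Thus it does not answer the third part.

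### 1.3 Our approach: windows of prescribed probability

A price that is rarely posted need not be a problem.

**Example 2.** A seller often posts $0.99$, and posts $1.00$ with probability $2^{-T}$. An importance-weighted estimate of the demand at $1.00$ is useless. However, that demand is at most the demand at $0.99$, which is easy to estimate.

To bound the demand at a price $q$, we average over a window that extends downward from $q$ until it has a prescribed probability under $\pi_t$. Larger windows have less variance and give more pessimistic bounds. Every window size gives a valid bound, so the audit can use whichever is best on the given log.

### 1.4 Our results: one audit with nearly optimal guarantees

We define a statistic $U$ of the log (Definition 3.2), and our test passes the seller if $U\le r$. The statistic does not depend on $r$, $\alpha$, or the seller's algorithm. The test is sound at every level (Theorem 3.3) and has the following properties.

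1. **Exploring sellers.** It shows that $T_{\rm explore}=\tilde O(k/(\alpha r^2))$ (Theorem 4.1). This is optimal for $\alpha\le1/(2k)$ (Theorem 7.2).
2. **The best seller.** An efficient learner passes it after $\tilde O(\min\{k,1/r\}^2/r^2)$ rounds (Theorem 5.1). No learner and test can do better (Theorem 7.3). For fine price grids the answer is therefore $\tilde\Theta(r^{-4})$.
3. **All no-regret sellers.** For fixed $k$ and $\delta$ and large $T$, every $(r,\beta)$-competitive learner satisfies $U\le r+\tilde O(B^{-1/2})$, where $B=\ln(1/\beta)$ (Theorem 6.1). This answers the third part affirmatively. The exponent of $B$ cannot be improved (Theorem 7.4).

Optimality is always up to logarithmic factors. The first two lower bounds are for $k$ above an absolute constant and small $r$.

| Sellers | Previous bound | This paper, upper and lower |
|---|---|---|
| $\alpha$-exploring | $\tilde O(k^2/(\alpha^2r^2))$ | $\tilde\Theta(k/(\alpha r^2))$ |
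| Best learner, $k\le1/r$ | $\tilde O(k^4/r^4)$ | $\tilde\Theta(k^2/r^2)$ |
| Best learner, $k\ge1/r$ | $\tilde O(r^{-8})$ | $\tilde\Theta(r^{-4})$ |

### 1.5 Technical overview

**Upper bounds.** For the swap from $p$ to $q$, we use a window of probability $\gamma\pi_t(p)$. The sampling error is then about $\sqrt{k/(\gamma T)}$, and it remains to control the pessimism. For an exploring seller, the pessimism is zero when $\gamma\le\alpha$. The learner in our second result minimizes regret against the audit's own estimates, so it is never hurt by pessimism about prices it does not use.

For the third result, the windows of any one swap function have total probability at most $\gamma$. A market can therefore make all of their pessimistic bounds true while being noticed with probability only $\gamma$ per round. A competitive learner has small regret against that market too. A coupling transfers this guarantee to the pessimistic regret in the original market.

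**Lower bounds.** For exploring sellers, we construct two markets whose demand parameters have matching moments, and only one of them has profitable swaps. For the best seller, we arrange prices in a tree, with deeper prices being more profitable and shorter-lived. Small regret forces the learner to find about $k$ successive best prices. Each search takes about $k/r^2$ rounds.

### 1.6 Related work

Hartline [Har26] surveys the economics of no-regret learning. Regret has also been used for inference in auctions [NST15] and as a basis for regulating collusion [CO23]. Babichenko, Barman and Peretz [BBP17] test correlated equilibria from independent action profiles in a known game. Here the payoffs are unknown, adaptive, and observed only at the posted price.

Our audit combines monotone bounds on counterfactual demand [Man97, HWZ25] with logarithmically smoothed importance weights [SAAC24]. Optimizing over dyadic bin sizes is used for calibration measures in [BGHN23], and to make a bound on swap regret testable in [BHNU26].

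Our learner uses the reduction of Blum and Mansour [BM07]. Swap regret $\tilde O(k\sqrt T)$ is known for bandits [Sto05, Ito20], and our analysis is close to that of implicit exploration [Neu15]. What we add is that the log certifies the guarantee to a test that does not know the algorithm.

The lower bounds use moment matching [CL11], equal-revenue demand with bumps [KL03], the bandit argument of [ACFS02], and tree constructions of the kind developed for full-information swap regret [DDFG24, PR24]. We claim no priority for the analogue of Theorem 7.3 for unstructured bandits.

### 1.7 Paper organization

Section 2 fixes notation. Section 3 defines the audit and proves its basic properties. Sections 4, 5 and 6 give upper bounds for the three parts of Question 1, and Section 7 gives the lower bounds.

## 2 Preliminaries

Let $\mathbb E_t$ denote expectation given everything determined before $p_t$ is drawn, including $\pi_t$ and $x_t$. Define

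$$n_p:=\sum_t\pi_t(p),\qquad X_{pq}:=\sum_t\pi_t(p)x_t(q),\qquad V(c):=\sum_p(p-c)X_{pp}.$$

Note that $\sum_pn_p=T$. For $c\in C$, the set $P_c:=\{q\in P:q\ge c\}$ is nonempty, and its prices earn nonnegative profit. Hence

$$T\,R(c)=\sum_p\max_{q\in P_c}(q-c)X_{pq}-V(c).\tag{1}$$

The profit $V(c)$ is easy to estimate. Let $\hat V(c):=\sum_t(p_t-c)y_t$ and $\zeta:=\sqrt{T\ln(16/\delta)/2}$.

**Lemma 2.1.** *With probability at least $1-\delta/4$, we have $|\hat V(c)-V(c)|\le\zeta$ for all $c\in[0,1]$.*

*Proof.* The difference is affine in $c$, so it suffices to consider $c=0$ and $c=1$. In each case it is a sum of martingale differences with conditional range of length at most $1$. The Azuma–Hoeffding inequality bounds each failure probability by $\delta/8$. ∎

Let $G:=\{2^i/T:0\le i\le\log_2T,\ i\in\mathbb Z\}$. For every $z\in[1/T,1]$, the set $G$ meets $(z/2,z]$. For $\gamma\in[1/T,1]$, define

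$$\Lambda(\gamma):=\ln\frac{8k^2(1+\log_2(\gamma T))^3}{\delta},\qquad \varepsilon(\gamma):=\sqrt{\frac{k\Lambda(\gamma)}{\gamma T}}.$$

Since $k\ge2$, we have $2\zeta/T\le\varepsilon(\gamma)$.

## 3 The Audit and Its Basic Properties

For a distribution $\pi$, a price $q$ and $\tau>0$, the *window of mass $\tau$ below $q$* is the weight function

$$w(s):=\frac{\min\{\tau,\pi([s,q])\}-\min\{\tau,\pi((s,q])\}}{\tau}\quad\text{for }s\le q,$$

with $w(s):=0$ for $s>q$. By telescoping, its total weight is $\min\{1,\pi([0,q])/\tau\}$.

Fix a round $t$, prices $p,q$, and $\gamma\in G$. If $\pi_t(p)>0$, let $w$ be the window of mass $\gamma\pi_t(p)$ below $q$ under $\pi_t$, and set

$$\bar x_t^{pq\gamma}:=1-\sum_sw(s)(1-x_t(s)),\qquad Z_t^{pq\gamma}:=\pi_t(p)\,\frac{w(p_t)}{\pi_t(p_t)}\,(1-y_t).$$

Thus $\bar x$ is the average demand in the window, with any missing weight assigned demand $1$. If $\pi_t(p)=0$, set $\bar x_t^{pq\gamma}:=x_t(q)$ and $Z_t^{pq\gamma}:=0$. We omit indices when they are clear.

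**Lemma 3.1.** *The following hold.*

1. $x_t(q)\le\bar x\le1$ *and* $\mathbb E_tZ=\pi_t(p)(1-\bar x)$.
2. *If* $\pi_t(q)\ge\gamma\pi_t(p)$, *then* $\bar x=x_t(q)$.
3. $0\le Z\le1/\gamma$. *If* $\pi_t(q)>0$, *then also* $Z\le\pi_t(p)/\pi_t(q)$.
4. *The set* $\{s\le q:x_t(s)<\bar x\}$ *has* $\pi_t$-*mass at most* $\gamma\pi_t(p)$.

*Proof.* All parts are immediate if $\pi_t(p)=0$. Otherwise let $\tau=\gamma\pi_t(p)$.

The window has total weight at most $1$ and is supported on prices $s\le q$, where $x_t(s)\ge x_t(q)$. It vanishes wherever $\pi_t$ does. This gives part 1.

If $\pi_t(q)\ge\tau$, the window is the point mass at $q$, which gives part 2. We also always have $w\le\pi_t/\tau$. Hence $w\le\pi_t/\max\{\tau,\pi_t(q)\}$, which gives part 3.

The set in part 4 is empty or is an interval of prices ending at $q$. If its mass were at least $\tau$, then $w$ would be a probability distribution supported on it. Then $\bar x$ would be an average of numbers smaller than $\bar x$, which is impossible. ∎

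**Definition 3.2 (The audit).** For prices $p,q$, let $\hat X_{pq}$ be the minimum of $n_p$ and

$$\min_{\gamma,\lambda\in G,\ \lambda\le\gamma}\Big[n_p-\frac1\lambda\sum_t\ln\big(1+\lambda Z_t^{pq\gamma}\big)+\frac{\Lambda(\gamma)}\lambda\Big].$$

Define

$$U(c):=\frac1T\Big[\sum_p\max_{q\in P_c}(q-c)\hat X_{pq}-\hat V(c)+\zeta\Big],\qquad U:=\inf_{c\in C}U(c).$$

The function $U(c)$ is piecewise linear with polynomially many pieces, so $U$ can be computed in time polynomial in $k$ and $T$. We always have $U(c)\le2+\zeta/T$.

**Theorem 3.3 (The audit is sound).** *For every seller and market, with probability at least $1-\delta/2$ we have $R(c)\le U(c)$ for all $c\in C$.*

*Proof.* Fix $p,q,\gamma,\lambda$. Since $\mathbb E_t[1+\lambda Z_t]\le e^{\lambda\mathbb E_tZ_t}$, the product $\prod_t(1+\lambda Z_t)e^{-\lambda\mathbb E_tZ_t}$ has expectation at most $1$. By Markov's inequality and Lemma 3.1, except with probability $e^{-\Lambda(\gamma)}$,

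$$\frac1\lambda\sum_t\ln(1+\lambda Z_t)-\frac{\Lambda(\gamma)}\lambda\le\sum_t\mathbb E_tZ_t\le n_p-X_{pq}.$$

For $\gamma=2^i/T$ there are $i+1$ choices of $\lambda$. The failure probabilities therefore sum to at most $\sum_{i\ge0}\delta/(8(i+1)^2)\le\delta/4$. Outside these failures, $\hat X_{pq}\ge X_{pq}$ for all $p,q$. The theorem follows from (1) and Lemma 2.1. ∎

To bound $U$ from above, let $\bar X^\gamma_{pq}:=\sum_t\pi_t(p)\bar x_t^{pq\gamma}$. Define the *$\gamma$-pessimistic regret* $R_\gamma(c)$ by replacing $X_{pq}$ with $\bar X_{pq}^\gamma$ inside the maximum in (1).

**Lemma 3.4.** *Fix $\gamma\in G$. With probability at least $1-\delta/2$, we have $U(c)\le R_\gamma(c)+6\varepsilon(\gamma)$ for all $c\in C$.*

*Proof.* Write $\varepsilon=\varepsilon(\gamma)$ and $\Lambda=\Lambda(\gamma)$. On the event of Lemma 2.1,

$$-\hat V(c)+\zeta\le-V(c)+\varepsilon T.$$

If $\varepsilon>1$, the lemma follows from this and $\hat X_{pq}\le n_p$. Otherwise $1/T\le\gamma\varepsilon\le\gamma$, and we choose $\lambda\in G\cap(\gamma\varepsilon/2,\gamma\varepsilon]$.

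For $0\le u\le\lambda/\gamma$ we have $1/(1+u)\le1-(1-\lambda/\gamma)u$. Therefore

$$\mathbb E\prod_t\frac{\exp\big(\lambda(1-\lambda/\gamma)\mathbb E_tZ_t\big)}{1+\lambda Z_t}\le1.$$

Except with probability $k^2e^{-\Lambda}\le\delta/8$, all pairs $p,q$ thus satisfy

$$\sum_t\ln(1+\lambda Z_t)\ge\lambda(1-\lambda/\gamma)(n_p-\bar X_{pq}^\gamma)-\Lambda.$$

It follows that $\hat X_{pq}\le\bar X^\gamma_{pq}+(\lambda/\gamma)n_p+2\Lambda/\lambda$. Summed over $p$, the last two terms give $(\lambda/\gamma)T+2k\Lambda/\lambda\le5\varepsilon T$. ∎

## 4 Auditing Sellers That Explore

**Theorem 4.1.** $T_{\rm explore}=O\Big(\dfrac{k\log(k/(r\delta))}{\alpha r^2}\Big)$.

*Proof.* Suppose $\alpha T\ge1$ and choose $\gamma\in G\cap(\alpha/2,\alpha]$. For an $\alpha$-exploring seller, part 2 of Lemma 3.1 gives $R_\gamma(c)=R(c)$. By Lemma 3.4, with probability at least $1-\delta$,

$$U\le R+6\sqrt{2k\Lambda(\alpha)/(\alpha T)}.$$

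The last term is at most $r/2$ once $\alpha T$ exceeds a sufficiently large constant times $k\log(k/(r\delta))/r^2$. Soundness is Theorem 3.3. ∎

## 5 A Seller That Passes in Optimal Time

**Theorem 5.1.** *Let $c\in C$ and $\eta\in(0,1)$. There is a learner such that, in every market, with probability at least $1-\delta$,*

$$R(c)\le U(c)\le\eta+14\min\{k,1+1/\eta\}\sqrt{\Lambda(1)/T}.$$

*Taking $\eta=r/2$ gives $T_{\rm best}=O\big(\min\{k,1/r\}^2\log(k/(r\delta))/r^2\big)$.*

Write $\Lambda=\Lambda(1)$. The upper bound on $U(c)$ is trivial if $T<\Lambda$, so assume $T\ge\Lambda$. Choose $\gamma\in G$ with $\frac12\sqrt{\Lambda/T}<\gamma\le\sqrt{\Lambda/T}$.

Let $P'$ contain the smallest price of each nonempty set $P_c\cap[j\eta,(j+1)\eta)$, for integers $j\ge0$. Then $m:=|P'|\le\min\{k,1+1/\eta\}$. For $p,q\in P'$, define

$$g_t(p,q):=(q-c)\Big(\pi_t(p)-\frac1\gamma\ln\big(1+\gamma Z_t^{pq\gamma}\big)\Big).$$

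Let $Q_t$ be the stochastic matrix on $P'$ with rows

$$Q_t(p,\cdot)\propto\exp\Big(\gamma\sum_{s<t}g_s(p,\cdot)\Big).$$

The learner plays the stationary distribution $\pi_t$ of $Q_t$, which is positive on $P'$.

We prove the theorem using a bound for a single round.

**Lemma 5.2.** *Let*

$$D_t:=\sum_{p,q\in P'}Q_t(p,q)\big(g_t(p,q)+\gamma g_t(p,q)^2\big)-(p_t-c)y_t.$$

*Then $|\gamma g_t(p,q)|\le1$, $|D_t|\le3m$, and $\mathbb E_tD_t\le4\gamma m$.*

*Proof.* Put $a_{pq}:=\pi_t(p)/\pi_t(q)$. Stationarity gives

$$\sum_{p,q}Q_t(p,q)a_{pq}=m.\tag{2}$$

We have $|g_t(p,q)|\le\max\{\pi_t(p),Z\}\le\min\{1/\gamma,a_{pq}\}$. With (2), this proves the first two claims.

Lemma 3.1 gives $\mathbb E_tZ^2\le a_{pq}\mathbb E_tZ\le a_{pq}$. Hence $\mathbb E_tg_t(p,q)^2\le\pi_t(p)^2+\mathbb E_tZ^2\le2a_{pq}$.

The same lemma gives $\bar x-x_t(q)\le\gamma/\pi_t(q)$, because the left side is at most $1$ and vanishes when $\pi_t(q)\ge\gamma$. Using $\ln(1+u)\ge u-u^2/2$ for $u\ge0$, we get

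$$\mathbb E_tg_t(p,q)\le(q-c)\pi_t(p)\bar x+\frac\gamma2\mathbb E_tZ^2\le(q-c)\pi_t(p)x_t(q)+\frac32\gamma a_{pq}.$$

Multiply by $Q_t(p,q)$ and sum. By stationarity, the first terms sum to $\mathbb E_t[(p_t-c)y_t]$. By (2), all remaining terms in $\mathbb E_tD_t$ sum to at most $\frac72\gamma m$. ∎

*Proof of Theorem 5.1.* Fix $p\in P'$. Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to the successive normalizing constants of row $p$. This gives the exponential-weights inequality

$$\max_{q\in P'}\sum_tg_t(p,q)\le\frac{\ln m}\gamma+\sum_t\sum_{q\in P'}Q_t(p,q)\big(g_t(p,q)+\gamma g_t(p,q)^2\big).\tag{3}$$

For $q\in P_c$, let $q'$ be the largest price in $P'$ that is at most $q$. Then $q-q'\le\eta$. Since $\pi_t$ is supported on $P'$, the windows below $q$ and $q'$ coincide, so $\hat X_{pq}=\hat X_{pq'}$. Taking $\lambda=\gamma$ in Definition 3.2 gives

$$(q-c)\hat X_{pq}\le\eta n_p+\sum_tg_t(p,q')+\Lambda/\gamma.$$

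For $p\notin P'$ we have $\hat X_{pq}=0$. Summing over $p$ and using (3),

$$T\,U(c)\le\eta T+\frac{2m\Lambda}\gamma+\zeta+\sum_tD_t.$$

By Lemma 5.2 and Azuma–Hoeffding, $\sum_tD_t\le4\gamma mT+5m\sqrt{T\Lambda}$ with probability at least $1-\delta/2$. The right side of the display is then at most $\eta T+14m\sqrt{T\Lambda}$. Theorem 3.3 gives $R(c)\le U(c)$. ∎

## 6 Every No-Regret Seller Passes

**Theorem 6.1.** *Let a learner be $(r,\beta)$-competitive at a cost $c\in C$. Let $h$ be a power of two with $1\le h\le\sqrt T$ and $h^{5h}\le1/\beta$. In every market, with probability at least $1-\delta$,*

$$U(c)\le r+12\sqrt{\frac kh\ln\frac{8k^2(1+\log_2h)^3}\delta}.$$

**Corollary 6.2.** *Fix $P$, $\delta$ and $c\in C$. Suppose a learner satisfies $\mathbb E R(c)\le\rho_T$ in every market, where $0<\rho_T\to0$ as the horizon $T$ grows. For every $r>0$ and all sufficiently large $T$, it passes the test at level $r$ with probability at least $1-\delta$ in every market.*

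*Proof.* By Markov's inequality, the learner is $(\sqrt{\rho_T},\sqrt{\rho_T})$-competitive. We can therefore let $h\to\infty$ in Theorem 6.1. ∎

Set $\gamma=h/T\in G$. For $\sigma:P\to P_c$, define

$$\Gamma_t^\sigma:=\sum_p\pi_t(p)\Big[(\sigma(p)-c)\,\bar x_t^{p,\sigma(p),\gamma}-(p-c)x_t(p)\Big].$$

Then $R_\gamma(c)=\max_\sigma\frac1T\sum_t\Gamma_t^\sigma$. We prove Theorem 6.1 using the following lemma.

**Lemma 6.3.** *For every market and every $\sigma$,*

$$\Pr\Big[\frac1T\sum_t\Gamma_t^\sigma>r+\frac6h\Big]\le2\beta h^{3h}+e^{-h}.$$

*Proof.* Call the market $M$. Define the raised demand curve

$$x_t'(s):=\max\Big(\{x_t(s)\}\cup\big\{\bar x_t^{p,\sigma(p),\gamma}:p\in P,\ \sigma(p)\ge s\big\}\Big).$$

It is non-increasing and takes values in $[0,1]$. By part 4 of Lemma 3.1, it differs from $x_t$ on a set of $\pi_t$-mass at most $\sum_p\gamma\pi_t(p)=\gamma$.

Call round $t$ a *hit* if $x_t'(p_t)\ne x_t(p_t)$, and let $H$ be the number of hits. Then $\mathbb Ee^H\le(1+(e-1)\gamma)^T\le e^{2h}$, so $\Pr[H>3h]\le e^{-h}$.

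Define a second market $M'$. In each round it runs $M$ on the current log to obtain $x_t$. Using an independent coin, it plays $x_t$ with probability $1/h$ and $x_t'$ otherwise. Couple the two executions by sharing the coins of the learner, of $M$, and of the price draws.

Condition on an execution against $M$ with $H\le3h$. With probability at least $h^{-3h}$, the extra coins select $x_t$ in all hit rounds. In that case the two logs coincide, by induction on $t$. Independently, with probability at least $1/2$, the coins select $x_t$ in at most $2T/h$ other rounds.

Suppose both events occur, and consider the gain of $\sigma$ against $M'$. In a round that uses $x_t'$, the gain is at least $\Gamma_t^\sigma-\gamma$. Indeed, $x_t'(\sigma(p))\ge\bar x_t^{p,\sigma(p),\gamma}$, and the seller's own expected profit rises by at most $\gamma$. In any other round, the gain is at least $\Gamma_t^\sigma-1$. Since $\gamma\le1/h$, the regret against $M'$ is at least

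$$\frac1T\sum_t\Gamma_t^\sigma-\gamma-\frac{3h}T-\frac2h\ \ge\ \frac1T\sum_t\Gamma_t^\sigma-\frac6h.$$

The learner is competitive against $M'$, so

$$\beta\ge\frac{h^{-3h}}2\,\Pr\Big[\frac1T\sum_t\Gamma_t^\sigma>r+\frac6h\ \text{ and }\ H\le3h\Big].$$

Adding the probability that $H>3h$ completes the proof. ∎

*Proof of Theorem 6.1.* The claimed bound is $r+12\varepsilon(\gamma)$. It is trivial unless $h\ge k\Lambda(\gamma)$, which implies $h\ge k\ln k+\ln(4/\delta)$ and $h\ge3$. In that case $2\beta h^{3h}\le2h^{-2h}\le e^{-h}$.

Apply Lemma 6.3 to the at most $k^k$ swap functions. With probability at least $1-2k^ke^{-h}\ge1-\delta/2$, we have $R_\gamma(c)\le r+6/h$. Since $1/h\le\varepsilon(\gamma)$, Lemma 3.4 finishes the proof. ∎

## 7 Lower Bounds

In this section $\delta\le1/4$ and the cost is known to be zero. We write $k_0$ for a sufficiently large absolute constant and $c_0>0$ for a sufficiently small one.

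The first two constructions have one buyer per round. The market chooses a non-increasing mean demand $d_t$, draws a fresh uniform $u_t\in[0,1]$, and sets $x_t(p)=\mathbb I[u_t\le d_t(p)]$. Let $\tilde R$ be the regret computed with $d_t$ in place of $x_t$.

**Lemma 7.1.** *With $k$ prices, $|R-\tilde R|\le3\sqrt{k\ln k/T}$ with probability at least $0.95$.*

*Proof.* For a fixed $\sigma$, the two total gains differ by a sum of martingale differences with conditional range of length at most $2$. This sum exceeds $s$ in absolute value with probability at most $2e^{-s^2/(2T)}$. Take a union bound over the $k^k$ choices of $\sigma$. ∎

### 7.1 Exploring sellers

**Theorem 7.2.** *For $k\ge k_0$, $0<\alpha\le1/(2k)$ and $r\le c_0/\log^3k$,*

$$T_{\rm explore}=\Omega\Big(\frac{k}{\alpha r^2\log^7k}\Big).$$

*Proof.* Set

$$\ell=\lceil\log_2(20k)\rceil,\quad\eta=16r\sqrt\ell,\quad\Delta=\eta\ell^2,\quad K=\Big\lfloor\frac k{2\ell^2}\Big\rfloor,\quad n=\Big\lfloor\frac1{64\alpha\Delta^2}\Big\rfloor.$$

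Then $\Delta\le1/12$. We show that no test works at horizon $T=Kn=\Theta(k/(\alpha r^2\ell^7))$.

**Two priors.** Let $J+\ell\sim{\rm Binomial}(2\ell,1/2)$ and $g=\eta(1-J^2)\in[-\Delta,\eta]$. Let $\mu_0$ and $\mu_1$ be the laws of $g$ conditioned on $J$ being odd and even, respectively. Every polynomial $F$ of degree less than $2\ell$ satisfies

$$\sum_{j=-\ell}^{\ell}(-1)^j\binom{2\ell}{\ell+j}F(j)=0.$$

Hence $\mu_0$ and $\mu_1$ have the same moments of all orders below $\ell$. Under $\mu_0$ we always have $g\le0$. Under $\mu_1$ we have $g=\eta$ with probability $2\binom{2\ell}\ell4^{-\ell}\ge1/\sqrt\ell$.

**The instance.** The prices are $1/2$ and distinct $s_1,\dots,s_{k-1}\in[3/4,1]$. There are $K$ phases of $n$ rounds. In phase $j$, the seller puts mass $\alpha$ on each price and an additional mass $1-k\alpha\ge1/2$ on $s_j$.

Market $b\in\{0,1\}$ draws $g_1,\dots,g_K$ independently from $\mu_b$. In phase $j$ it uses

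$$d(1/2)=\tfrac12+2g_j,\qquad d(s_i)=\frac1{4s_i}.$$

This curve is non-increasing. The mean profit is $1/4+g_j$ at price $1/2$, and $1/4$ elsewhere.

**The regrets differ.** In market $0$, only swaps away from $1/2$ can help, so $\tilde R\le\alpha\Delta\le r/4$.

In market $1$, a Chernoff bound shows that with probability at least $0.95$, at least $K/(2\sqrt\ell)$ phases have $g_j=\eta$. For each such $j$, swapping $s_j$ to $1/2$ gains

$$n\Big[(1-k\alpha)\eta+\alpha\sum_ig_i\Big]\ge n\big[\eta/2-\alpha K\Delta\big]\ge n\eta/4.$$

On this event, $\tilde R\ge\eta/(8\sqrt\ell)=2r$.

The error in Lemma 7.1 is $O(r\ell^4/\sqrt k)\le r/4$. A valid test must therefore pass with probability at least $0.7$ in market $0$, and at most $0.35$ in market $1$.

**The logs are close.** Consider one phase, and use its law at $g=0$ as a reference. The likelihood ratio for a general $g$ is $\prod_t(1+gv_t)$, where $v_t=4(2y_t-1)\mathbb I[p_t=1/2]$. Under the reference law, the $v_t$ are independent with mean $0$ and variance $16\alpha$.

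Expand the product. Distinct monomials in the $v_t$ are orthogonal, and those of degree below $\ell$ have equal average coefficients under the two priors. Thus the squared $L^2$ distance between the two mixture densities is at most

$$\sum_{j\ge\ell}4\Delta^{2j}\binom nj(16\alpha)^j\le4\sum_{j\ge\ell}4^{-j}.$$

The total variation distance is at most $2^{1-\ell}$ per phase, and at most $K2^{1-\ell}\le0.1$ overall. This contradicts the required passing probabilities. ∎

### 7.2 The best seller

**Theorem 7.3.** *For $k\ge k_0$ and $r\le c_0$,*

$$T_{\rm best}=\Omega\Big(\frac{\min\{k,1/r\}^2}{r^2\log^{12}(1/r)}\Big).$$

*Proof.* Let $L$ be the largest integer with $2^{L+1}\le k$ and $1600rL^32^L\le1$. Our assumptions make $L$ exceed any required absolute constant. Set

$$K=2^L,\qquad\Delta=100rL^3\le\frac1{16K},\qquad n=\Big\lfloor\frac K{10^6\Delta^2}\Big\rfloor,\qquad T=Kn.$$

We have $K=\Omega(\min\{k,1/(rL^3)\})$ and $L\le\log_2(1/r)$, so $T$ is at least of the claimed order. We construct a market in which every learner has $R>r$ with probability at least $0.9$. A sound test then passes any learner with probability at most $0.35$.

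**Prices.** Let $N=2K-1$, and let $P$ contain the grid $\{1/2+i/(2N):1\le i\le N\}$. On the grid we use

$$d_t(a)=\frac{1/4+b_t(a)}a,\qquad0\le b_t(a)\le\Delta.$$

We call $b_t(a)$ the *bonus* of $a$. Consecutive grid prices have ratio at least $1+1/(2N)\ge1+4\Delta$, so $d_t$ is non-increasing. Its values lie in $[1/4,3/4]$.

Every other price gets the demand of the next grid price above it. Rounding the learner's prices up to the grid preserves its feedback and increases its profit. It therefore suffices to treat learners on the grid.

**The market.** Take a complete binary tree of depth $L$, and assign distinct grid prices to its $K-1$ internal nodes. The other $K$ grid prices form a pool.

The market traverses the tree from left to right, spending $n$ rounds at each leaf that it visits. On reaching a leaf, it assigns that leaf a fresh uniform price from the pool. The price at depth $i$ on the current root-to-leaf path has bonus $\Delta/2+i\kappa$, where $\kappa=\Delta/(2L)$. All other bonuses are zero.

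For an internal node $v$, let $T_v$ be $n$ times the number of leaves below either one of its children. Then $\sum_vT_v=LT/2$. Let $m_v^1$ and $m_v^2$ be the total mass that the distributions $\pi_t$ put on the price of $v$ during its left and right subtrees.

Set $\theta=1/(12L^2)$. If $m_v^1\ge\theta T_v$, the market skips the right subtree, and we say that $v$ is *cut*. Once the traversal ends, all bonuses are zero.

**Small regret requires finding the leaves.** Write $T\tilde R=\rho=\sum_a\rho_a$, where

$$\rho_a:=\max_{a'}\sum_t\pi_t(a)\big(b_t(a')-b_t(a)\big)\ge0.$$

The price of an internal node $v$ has no bonus outside its subtree, so swapping away from it loses nothing in those rounds.

If $v$ is cut, swapping to its left child gives $\rho_v\ge\kappa m_v^1\ge\kappa\theta T_v$. The traversal therefore has length

$$T'\ge T-\frac\rho{\kappa\theta}.\tag{4}$$

If $v$ is visited and not cut, swapping to its right child gives $\rho_v\ge\kappa m_v^2-\Delta m_v^1$. In both cases,

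$$m_v^1+m_v^2\le\rho_v/\kappa+(2L+1)\theta T_v.$$

Let $A_{\rm int}$ and $A_{\rm leaf}$ be the total mass placed on internal and pool prices in rounds when those prices have a bonus. Summing over $v$ gives

$$A_{\rm int}\le\rho/\kappa+T/8.\tag{5}$$

Now swap every price to the root. During the traversal, this gains $\Delta/2$ on prices without a bonus and loses at most $\Delta/2$ on the others. Hence

$$T'\le2(A_{\rm int}+A_{\rm leaf})+2\rho/\Delta.\tag{6}$$

Combining (4), (5) and (6),

$$T\le30L^3\rho/\Delta+T/4+2A_{\rm leaf}.$$

Thus $A_{\rm leaf}\le T/8$ implies $\tilde R\ge\Delta/(60L^3)=5r/3$.

**The leaves are hard to find.** Condition on the history before a visited leaf. Let $\mathbb P_a$ be the law of the next $n$ rounds when the leaf's price is $a$, and let $\mathbb P_0$ be their law with no leaf bonus. Let $N_a$ count the plays of $a$ in these rounds.

The bonus changes the Bernoulli mean at $a$ by at most $2\Delta$, within $[1/4,3/4]$. The chain rule gives ${\rm KL}(\mathbb P_0\|\mathbb P_a)\le22\Delta^2\mathbb E_0N_a$. By Pinsker's and Jensen's inequalities,

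$$\frac1K\sum_{a\in\text{pool}}\mathbb E_aN_a\le\frac nK+n\Delta\sqrt{\frac{11n}K}\le\frac n{160}.$$

Expected mass equals the expected number of plays, so $\mathbb EA_{\rm leaf}\le T/160$. Hence $A_{\rm leaf}\le T/8$ with probability at least $0.95$.

Finally, the error in Lemma 7.1 on the grid is $O(\Delta\sqrt{L/K})\le r/2$. Therefore $R>r$ with probability at least $0.9$. ∎

### 7.3 Tests that pass every competitive seller

The next theorem, with $r=1/B$, matches the $\tilde O(B^{-1/2})$ term of Theorem 6.1 up to a factor polylogarithmic in $B$.

**Theorem 7.4.** *Let $r,\beta\in(0,1/2)$, $B=\ln(4/\beta)$, and $\Delta=c_0/\sqrt{B\ln(1/r)}$. Let $P=\{p^-,1\}$ with $p^-=1-\Delta/2$. For all sufficiently large $T$, no test that is sound at level $\Delta/20$ passes every $(r,\beta)$-competitive learner with probability at least $3/4$ in every market.*

*Proof.* For each $\xi\in[1/4,3/4]^T$, define a learner that guesses

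$$x_t(p^-)=\xi_t,\qquad x_t(1)=\xi_t-\Delta.$$

Until an observation contradicts the guess, it posts price $1$ with probability $\alpha_t=4B/\max\{t,rT\}$. After a contradiction, it runs the learner of Theorem 5.1 on the remaining rounds, with spacing $r/4$ and error probability $\beta/2$. For large $T$ we have $\alpha_t\le1/2$, and $\sum_t\alpha_t=O(B\ln(1/r))$.

**Each of these learners is competitive.** Let $\tau$ be the number of rounds before the first observed contradiction, with $\tau=T$ if there is none. Let $e_t$ be the conditional probability of observing one in round $t$. The process $\mathbb I[t\le\tau]\exp(\sum_{s\le t}e_s)$ is a nonnegative supermartingale. By Ville's inequality, $\sum_{t\le\tau}e_t\le B$ with probability at least $1-\beta/4$.

On this event, the guess at $p^-$ is wrong in at most $2B$ of the first $\tau$ rounds. Some guess is wrong in at most $\max\{\tau,rT\}/4$ of them.

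The gain from swapping $p^-$ to $1$ is at most $-\Delta/4$ when both guesses are right. It is at most $\Delta/2$ when only the guess at $1$ is wrong, and at most $1$ otherwise. Considering $\tau\ge rT$ and $\tau<rT$ separately, its total over the first $\tau$ rounds is at most $rT/8+2B$.

The opposite swap gains at most $\sum_t\alpha_t$ in these rounds. Round $\tau+1$ contributes at most $1$. With probability at least $1-\beta/2$, the remaining rounds contribute at most $rT/4+o(T)$. For large $T$ the total is at most $rT$, so the learner is $(r,\beta)$-competitive.

**A seller with large regret imitates them.** Draw the $\xi_t$ independently from a fixed density on $[1/4,3/4]$ whose square root, extended by zero, is Lipschitz. Let the market agree with the learner's guesses. Averaging over $\xi$, the test must pass with probability at least $3/4$.

Now consider the seller that always follows the schedule $\alpha_t$, in the market $x_t(p^-)=x_t(1)=\xi_t$. Its regret is at least $\Delta/16$, so a sound test passes it with probability at most $1/4$.

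The two logs differ only by a shift of $\Delta$ in the observations at price $1$. Each such observation contributes squared Hellinger distance $O(\Delta^2)$. Conditioning on the posted prices and applying Jensen's inequality, the total variation distance is

$$O\Big(\Delta\sqrt{\textstyle\sum_t\alpha_t}\Big)=O(c_0)<\frac12.$$

This is a contradiction. ∎
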